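# The Price of Forgetting on a Tree: a Tight Memory–Regret Tradeoff for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret minimization on $[0,1]$ from noisy gradients is studied for an $\alpha$-strongly convex function with $\alpha$ unknown. The Random Walk on a Tree (RWT) policy of Vakili, Salgia and Zhao has regret of order $\alpha^{-1}\log T\log\log T$, a factor $\log\log T$ above the optimum. This factor is shown to be the exact price of carrying no memory between nodes. The lower bound covers every walk on the bisection tree, with arbitrary node-dependent local experiments and any number of moves. If $m$ bits are carried across each move, the best regret attainable uniformly in $\alpha$ is of order $\alpha^{-1}\log T\,(\log_2\log T-m)$, for all $m$ up to $\log_2\log T-O(\log\log\log T)$. A matching walk is constructed, and with $\log_2\log T$ bits it attains the optimal order $\alpha^{-1}\log T$.

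## 1 Introduction

### 1.1 Stochastic Convex Optimization with Unknown Curvature

A learner queries points $x_1,x_2,\ldots$ of $[0,1]$ and observes a noisy gradient of an unknown convex function $f$ at each. Its regret $R(T)$ is the expected sum of $f(x_t)-\min f$ over $T$ queries.

For $\alpha$-strongly convex functions and noise level $\sigma$, the natural unit of regret is $\sigma^2/\alpha$. In this unit, order $\log T$ is unavoidable [2]. Not knowing $\alpha$ need not change the order, as shown by adaptive stochastic approximation [3] and, for bounded gradients, by MetaGrad [4]. Both methods accumulate statistics over the whole history.

### 1.2 Random Walk on a Tree

Vakili, Salgia and Zhao [1] obtain adaptivity from purely local decisions. Their RWT policy walks on the tree of dyadic intervals. At each node it tests the sign of the gradient at the endpoints and the midpoint, moves to an adjacent node, and discards its samples. Small memory and structured movement are among its stated advantages.

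For strongly convex functions, Theorem 1 of [1] gives regret of order $\log T\log\log T$. The extra factor comes from the law of the iterated logarithm in the local test. It persists, squared, in the multidimensional extension of RWT [5]. One may ask whether a better test, a better rule for moving, or a better analysis would remove it.

### 1.3 The Memory–Regret Tradeoff

We show that none of these would. We allow any sequential experiment at each node, with unlimited working memory, and count only the $m$ bits that survive a move. Table 1 gives the resulting regret. Each carried bit is worth order $\log T$ of regret, and the bound of [1] is optimal in order even among walks that carry $0.99\log_2\log T$ bits.

| Bits carried across a move | Worst-case $\alpha R(T)/\sigma^2$ | Source |
|---|---|---|
| $m=0$ (RWT) | $O(\log T\log\log T)$ | [1] |
| $0\le m\le\log_2\log T-21\log_2\log\log T$ | $\Theta(\log T\,(\log_2\log T-m))$ | Corollary 1 |
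| $m\ge\log_2\log T$ | $\Theta(\log T)$ | Corollary 1 and [2] |

*Table 1: Regret of tree walks when $\alpha$ is unknown.*

Farrell [6] proved that a reliable test for the sign of a mean $\mu$ of unknown size needs order $\mu^{-2}\log\log(1/|\mu|)$ samples along some sequence $\mu\to0$. This does not imply our bound, because a walk need not run any reliable test. For a linear function with Gaussian noise, for example, one can remain at an endpoint while the running sum of gradients favors it, and otherwise switch and reset the sum. This rule pays no iterated logarithm. A walk may also make polynomially many cheap moves, or use its path in a subtree as a stack. We have to rule out all such strategies, and show that the penalty is paid $\Omega(\log T)$ separate times.

### 1.4 Other Related Work

The closest negative result is that of Frazier, Henderson and Waeber [7, Proposition 2]. They use Farrell's analysis to show that probabilistic bisection driven by tests of power one misses the $T^{-1/2}$ rate. That result concerns one algorithm. We know of no earlier lower bound beyond $\log T$ for a class of tree walks. Backtracking walks for noisy search go back to [8, 9].

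Our memory model is time-invariant in the sense of Hellman and Cover [10]; see [11] for a survey. Memory lower bounds in convex optimization, such as [12, 13], are driven by high dimension. The bandit tradeoff in [14] is driven by the number of arms. Here the problem is one-dimensional, the position is stored for free, and the scarce information is the scale of the gradient.

Three of our ingredients have precedents. Nested intervals with a two-point argument at each level are standard in $\log T$ lower bounds [2]. The observation that a procedure run on pure noise cannot be likely to stop at many different time scales underlies [6]. The grouping of states into nested clusters is inspired by the hierarchy of cycles of Freidlin and Wentzell [15].

## 2 Problem Formulation

### 2.1 Function and Noise Characteristics

Let $g$ be a subgradient of $f$, let $g_{\max}=\sup|g|$, and let $x^*$ be the minimizer. The function is $\alpha$-strongly convex if
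$$f(y)\ge f(x)+g(x)(y-x)+\tfrac{\alpha}{2}(y-x)^2\qquad\text{for all }x,y\in[0,1].$$
A query at $x$ returns $g(x)+\xi$, where $\xi$ is drawn afresh and satisfies $\mathbb E e^{t\xi}\le e^{t^2\sigma^2/2}$ for all real $t$. The regret is $R(T)=\mathbb E\sum_{t\le T}(f(x_t)-f(x^*))$.

Rescaling $f$ and the noise leaves $\alpha R/\sigma^2$ unchanged, so we take $\sigma=1$ outside the theorem statements. Logarithms are natural unless a base is shown. All implied constants are absolute.

### 2.2 Memory Characteristics

The nodes of the tree are the closed dyadic subintervals of $[0,1]$, and the children of a node are its two halves. An **$S$-state tree walk** has configurations $(v,s)$, where $v$ is a node and $s\in\{1,\ldots,S\}$. It starts at the root.

On reaching $(v,s)$, the walk begins a *stay*. A stay is a randomized sequential experiment that makes one or more queries, each at an endpoint or the midpoint of $v$. Its decisions may depend arbitrarily on $v,s,T,\sigma$ and on the history of the current stay. A stay may last forever. If it ends, it selects the next configuration $(v',s')$, where $v'$ is $v$, its parent, or a child.

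The walk thus carries $m=\log_2S$ bits across a move. It has no global clock and no side observations. RWT without the optional caching of [1] is a one-state tree walk.

## 3 The Regret Lower Bound

Fix an $S$-state tree walk. Throughout this section $T$ is large, and
$$u=\log\log T,\qquad \Delta=\log\frac{\log T}{S}\ge 21\log u .$$
We also set
$$L=\lfloor\tfrac14\log_{16}T\rfloor,\qquad r=\lceil u^2\rceil,\qquad M=r^3,\qquad \varepsilon=e^{-2M}.$$
For $j\ge1$, let $\lambda_j=(1024M)^{-j}$ and $a_j=\sqrt{\lambda_j}/16$. Let $J$ be the largest index with $a_J\ge T^{-1/4}$. Then $J=\Theta(\log T/\log u)$.

### 3.1 The Hard Functions

For $\theta\in\{0,1\}^L$, let $I_0=[0,1]$, and let $I_{k+1}$ be the second or third quarter of $I_k$ according to $\theta_{k+1}$. Let $g_\theta$ be the piecewise linear function equal to $-4^{-k}$ at the left end of $I_k$ and to $4^{-k}$ at its right end, for $0\le k\le L$. Its slopes lie in $[3/2,3]$.

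The instance $(\theta,j)$ has gradient $a_jg_\theta$ and standard Gaussian noise. It is strongly convex with $\alpha=3a_j/2$, and its gradient is $2\alpha$-Lipschitz.

The *level* $\ell(x)$ of a point is the largest $k\le L$ with $x\in I_k^\circ$, where interiors are relative to $[0,1]$. Its *weight* is $w(x)=16^{-\ell(x)}$, and the *cost* of a query at $x$ is $a_j^2w(x)$. We have $g_\theta^2\le w$ everywhere and $g_\theta^2\ge w/16$ at levels less than $L$. Since $f(x)-f(x^*)\ge a_jg_\theta(x)^2/6$,
$$a_j^2w(x)\le 96\,a_j\,(f(x)-f(x^*))\qquad\text{if }\ell(x)<L. \tag{1}$$

A configuration $z=(I_k,s)$ is a *checkpoint* of level $k(z)=k$. There are $N=S(L+1)\le e^{2u}$ checkpoints. An *episode* runs from the start of a stay at a checkpoint to the start of the next such stay, or forever. Its level is that of its initial checkpoint.

An episode of level $k$ cannot pass through $I_{k-1}$ or $I_{k+1}$. Its queries therefore have levels in $\{k-2,k-1,k\}$, and the next episode has level at most $k+1$.

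We write $P_j^z$ for the law of the walk started at $z$ on instance $(\theta,j)$. We write $P_0^z$ for its law when every observation is pure standard Gaussian noise. In both cases the walk is allowed to run beyond time $T$.

### 3.2 Marked Queries

For the analysis only, draw $U_1,U_2,\ldots$ uniformly from $[0,1]$, independently of each other and of the walk. Query $t$ is a *$j$-mark* if $U_t\le\lambda_jw(x_t)$. On instance $(\theta,j)$, these marks arrive at rate 256 per unit of cost. Every $(j+1)$-mark is a $j$-mark.

For a fixed $j$, let $\tau$ be the time of the first $j$-mark, and let $\rho_k$ be the time of the first $j$-mark of level at least $k$. Level $k$ is *skipped* if $\rho_k<\infty$ and $\ell(x_{\rho_k})>k$. The first lemma says that marks descend the tree gradually.

**Lemma 1.** *Let $\theta$ be uniform.*

*(i) The quantity $\psi_j=\sum_zP_0^z[\ell(x_\tau)\ge k(z)+r]$ satisfies $\mathbb E_\theta\psi_j\le N2^{-r}$.*

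*(ii) On instance $(\theta,j)$, each level $k<L$ is skipped with probability at most $5/8$.*

*Proof:* See Appendix A.

For $B\ge0$, let $\tau_B$ be the last time $t\ge\tau$ such that the queries in $(\tau,t]$ cost at most $B$ in total. We take the history at time $t$ to include $U_1,\ldots,U_t$, any move made after query $t$, and the point $x_{t+1}$. Then $\tau_B$ is an almost surely finite stopping time.

**Lemma 2.** *Let $0\le B\le M$.*

*(i) Given the trajectory and $\tau$, with probability at least $1/2$ there is no $(j+1)$-mark up to time $\tau_B$.*

*(ii) If the event $E$ is determined at time $\tau_B$, then $P_j^z[E]^2\le 2e^BP_0^z[E]$.*

*Proof:* See Appendix A.

### 3.3 Clusters of Checkpoints

Fix $\theta$. For checkpoints $z,y$, define
$$\delta_j(z,y)=P_0^z[\text{a $j$-mark occurs before the walk reaches }y],$$
with $\delta_j(z,z)=0$. This quantity is nonincreasing in $j$. It satisfies the triangle inequality by the Markov property.

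Link $z$ and $y$ if both $\delta_j(z,y)$ and $\delta_j(y,z)$ are at most $\varepsilon$. The connected components are the *$j$-clusters*. Within a $j$-cluster, $\delta_j\le N\varepsilon$. Clusters can only merge as $j$ grows, so at most $2N$ distinct sets ever occur as clusters.

For each such set $C$, fix a member $z_C$ of smallest level, and call that level $k_C$. A *cycle* of $C$ runs from the start of one stay at $z_C$ to the start of the next, or forever. Under $P_0^{z_C}$, define three probabilities for the first cycle:

- $q_j(C)$: the cycle contains a $j$-mark.
- $e_j(C)$: the cycle reaches a checkpoint outside $C$ before any $j$-mark.
- $b_j(C)$: the cycle contains a $j$-mark, and the first one lies in an episode that starts in $C$ and contains no $(j+1)$-mark.

A $j$-cluster is *closed* if $e_{j+1}(C)\le\varepsilon q_j(C)$, and *open* otherwise. For a set $K$ of levels, put
$$\beta_j(K)=\sum_{\text{open $j$-clusters }C:\ k_C\in K}\frac{b_j(C)}{q_j(C)},\qquad \bar\beta_j=\beta_j(\{0,\ldots,L\}).$$

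The ratio $b_j/q_j$ measures how readily a cluster ends an episode at time scale $j$. The next lemma is the main step. It bounds the total of these ratios, over all scales, in terms of the number of checkpoints.

**Lemma 3.** *For every $\theta$, $\ \sum_{j=1}^J\bar\beta_j=O(NM)$.*

*Proof:* See Appendix B.

Now start the walk at a checkpoint $z$. Let $C$ be the $j$-cluster in which the episode containing $\tau$ starts. Define three events.

- *Jump:* $\ell(x_\tau)\ge\min\{k(z),k_C\}+r$.
- *Escape:* $C$ is closed, and a move made after a query in $[\tau,\tau_M]$ reaches a checkpoint outside $C$.
- *Cheap:* $C$ is open, and the episode containing $\tau$ ends by time $\tau_{\Delta/4}$.

**Lemma 4.** *For all $\theta,j,z$ and every set $K$ of levels,*
$$P_j^z[\mathrm{Jump}]\le(4\psi_j+2N^2\varepsilon)^{1/2},\qquad P_j^z[\mathrm{Escape}]\le e^{-M/3},$$
$$P_j^z[\mathrm{Cheap},\ k_C\in K]\le\big(2e^{\Delta/4}(N^2\varepsilon+2\beta_j(K))\big)^{1/2}.$$

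*Proof:* See Appendix C.

### 3.4 The Cumulative Regret

By Lemma 1, the walk collects marks at a constant fraction of the levels. By Lemmas 3 and 4, at most scales a typical mark is followed either by an episode costing more than $\Delta/4$ or by a long confinement to a closed cluster. Adding these costs gives the lower bound.

**Theorem 1.** *There are constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $S\le\log T/(\log\log T)^{21}$. For every $S$-state tree walk, there are $\alpha\in[\sigma T^{-1/4},\sigma]$ and an $\alpha$-strongly convex function, with $2\alpha$-Lipschitz gradient and $g_{\max}\le\sigma$, such that under $\mathcal N(0,\sigma^2)$ noise*
$$R(T)\ \ge\ c\,\frac{\sigma^2}{\alpha}\,\log T\,\log\frac{\log T}{S}.$$
*Moreover, one may take $\alpha=3\sigma a_j/2$ for all but a fraction $u^{-1/4}$ of the indices $j\le J$.*

*Proof:* See Appendix D.

The hard values of $\alpha$ are therefore typical on a geometric grid. They may shrink with $T$, so the theorem concerns guarantees that are uniform in $\alpha$, as the guarantee in [1] is.

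## 4 A Random Walk with a Scale Hint

The matching policy carries a rough estimate of how long its tests take. Let $T\ge3$ and $S\ge6$, and set
$$D=\lceil\log_2T\rceil,\qquad H=\min\{\lfloor S/3\rfloor-1,\,D\},\qquad\omega=\lceil D/H\rceil,\qquad p=2^{-14}.$$
The state consists of a *hint* $h\in\{0,\ldots,H\}$ and one of three modes. The walk starts with $h=0$ in testing mode.

### 4.1 The Local Sequential Test

To test a point from a node of depth $l$, put
$$y_i=\Big\lfloor\frac{i-l}{\omega}\Big\rfloor,\qquad p_i=\frac{p}{3\omega(1+|y_i-h|)^2},\qquad i=0,1,\ldots$$
Stop at the first $i$ for which the mean of the first $4^i$ samples exceeds $2^{-i}\sqrt{2\log(1/p_i)}$ in absolute value, and output its sign. This is the usual union bound over geometric sample sizes, with the error budget centered at the hint.

With $y=y_i$ at the stopping index, update
$$h\leftarrow\begin{cases}\min\{H,\ h+\lceil\log_2(1+y-h)\rceil\}&\text{if }y>h,\\ \max\{0,\ h-1\}&\text{if }y\le h.\end{cases}$$

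We regard $+$ as the correct output when $g>0$, and $-$ as correct otherwise. Since $\sum_ip_i\le p$, a test errs with probability at most $p$, whatever the hint.

### 4.2 The Biased Random Walk

An endpoint very close to $x^*$ remains an endpoint for many levels, and its gradient is far from the hinted scale. Retesting it at every level would be too expensive, so we retest sparsely.

In testing mode at node $v$, the walk proceeds as follows.

1. Test the midpoint. Select the left child if the output is $+$, and the right child otherwise. Let $c$ be the endpoint that this child shares with $v$.
2. If $c\notin\{0,1\}$, it is the midpoint of an ancestor $n\ge1$ edges above $v$. Call $n$ its *age*. If $n=2^b$ for an integer $b\ge0$, test $c$ a total of $2b+1$ times and take the majority.
3. If this majority places $x^*$ on the side of $c$ away from $v$, retreat to that ancestor. In all other cases, move to the selected child.

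The other two modes carry out retreats. They record whether $c$ is the left or right endpoint, which identifies the destination. One ignored query is made at each intermediate node.

### 4.3 Regret Analysis

Let $v_0,v_1,\ldots$ be the path obtained from correct midpoint outputs. Each $v_k$ contains $x^*$. A node has *type* $(k,e)$ if its deepest ancestor on this path, possibly itself, is $v_k$ and it lies $e$ edges below $v_k$.

**Lemma 5.** *The expected number of testing stays at nodes of type $(k,e)$ is $O((1+e)^{-3})$.*

*Proof:* See Appendix E.

**Theorem 2.** *Let $T\ge3$ and $S\ge6$. For every $\alpha\in[\sigma/T,\sigma]$ and every $\alpha$-strongly convex function, the above $S$-state walk satisfies*
$$R(T)=O\!\left(\frac{\sigma^2}{\alpha}\log T\,\log\Big(2+\frac{\log T}{S}\Big)+g_{\max}\log T\right).$$

*Proof:* See Appendix F.

Let $\mathcal R(T,S)$ be the infimum, over $S$-state tree walks, of the supremum of $\alpha R(T)/\sigma^2$ over all instances with $\sigma T^{-1/4}\le\alpha\le\sigma$ and $g_{\max}\le\sigma$.

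**Corollary 1.** *As $T\to\infty$, uniformly for $1\le S\le\log T/(\log\log T)^{21}$,*
$$\mathcal R(T,S)=\Theta\Big(\log T\,\log\frac{\log T}{S}\Big).$$
*For $S\ge\log T$, $\ \mathcal R(T,S)=O(\log T)$.*

*Proof:* Combine Theorems 1 and 2. For the upper bound when $S<6$, use RWT. By Theorem 1 of [1], its regret is $O(\alpha^{-1}(\sigma^2\log\log T+g_{\max}^2)\log T+g_{\max}\log T)$. ∎

## 5 Conclusion

The strongly convex regret bound of RWT has the best order possible for a walk that forgets at each move. Removing its iterated logarithm takes $(1+o(1))\log_2\log T$ carried bits, and that many suffice. The tradeoff is determined except in a window of $O(\log\log\log T)$ bits below this threshold. The results are asymptotic, and the constants have not been optimized. The corresponding tradeoffs for general convex functions and for heavy-tailed noise are not addressed here.

## Appendix A

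**Proof of Lemma 1.** (i) Fix $s$ and the first $k$ bits of $\theta$, and let $z=(I_k,s)$. We may assume $k+r\le L$. Let $t^*$ be the first time with $U_t\le\lambda_j16^{-k-r}$.

Suppose $\ell(x_\tau)\ge k+r$. Then $t^*\le\tau$. Also $x_{t^*}\in I_{k+r}^\circ$, since otherwise $t^*$ would be an earlier mark. Under $P_0^z$, the point $x_{t^*}$ is independent of the remaining bits. The set $I_{k+r}^\circ$ is uniform among $2^r$ disjoint intervals, so the event has probability at most $2^{-r}$. Summing over $z$ proves the claim.

(ii) Let $t^*$ now be the first time with $x_t\in I_k^\circ$ and $U_t\le\lambda_j16^{-k-1}$. By the same reasoning, if $k$ is skipped then $t^*<\infty$ and $x_{t^*}\in I_{k+1}^\circ$.

Pair $\theta$ with the vector $\theta'$ obtained by flipping bit $k+1$. The two gradients agree outside $I_k^\circ$ and differ by at most $2a_j4^{-k}$ inside it. The expected number of queries in $I_k^\circ$ up to $t^*$ is at most $16^{k+1}/\lambda_j$. Hence the Kullback–Leibler divergence between the two histories up to $t^*$ is at most
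$$2a_j^216^{-k}\cdot16^{k+1}/\lambda_j=1/8 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The two versions of $I_{k+1}^\circ$ are disjoint, so the two skipping probabilities sum to at most $5/4$. ∎

**Proof of Lemma 2.** (i) Condition on the trajectory and $\tau$. Then $U_\tau$ is uniform on $[0,\lambda_jw(x_\tau)]$, and the later $U_t$ are unconstrained. The probability of a $(j+1)$-mark up to $\tau_B$ is at most
$$\frac{\lambda_{j+1}}{\lambda_j}+\frac{\lambda_{j+1}B}{a_j^2}=\frac{1+256B}{1024M}\le\frac12 .$$

(ii) Let $Z$ be the likelihood ratio of $P_j^z$ to $P_0^z$ at time $\tau_B$. Let $\mathbb E'$ denote expectation when the gradient is $2a_jg_\theta$, and put $W=\sum_{t\le\tau}w(x_t)$. The Gaussian form of $Z$ gives
$$\mathbb E_0Z^2=\mathbb E'\exp\Big(a_j^2\sum_{t\le\tau_B}g_\theta(x_t)^2\Big)\le e^B\,\mathbb E'e^{a_j^2W}.$$

Under any gradient, $\mathbf 1\{\tau>t\}\exp(\lambda_j\sum_{i\le t}w(x_i))$ is a supermartingale. Since $w\le1$, the probability that $W>1+x$ is at most $e^{-\lambda_jx}$. Therefore
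$$\mathbb E'e^{a_j^2W}\le \frac{e^{a_j^2}}{1-1/256}\le2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B

**Proof of Lemma 3.** At most $2N$ sets occur as clusters. It therefore suffices to fix $C$ and show that $\sum b_j/q_j=O(M)$, where the sum is over the indices at which $C$ is an open $j$-cluster. Note that $q_j$ is positive and nonincreasing, and $e_j$ is nondecreasing.

*Step 1: if $C$ is a $j$-cluster, then $e_j\le Nq_j/\varepsilon$.* Suppose not. Then some $y\notin C$ is reached within a cycle, before any $j$-mark, with probability $A>q_j/\varepsilon$. The Markov property gives
$$q_j\ge A\,\delta_j(y,z_C),\qquad \delta_j(z_C,y)\le q_j+(1-A)\,\delta_j(z_C,y).$$
Both values of $\delta_j$ are thus at most $q_j/A<\varepsilon$. This links $y$ to $z_C$, a contradiction.

*Step 2: $q_j$ has a limited range.* Suppose $C$ is an open $j$-cluster and also a $j'$-cluster, with $j'>j$. By Step 1,
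$$q_{j'}\ge\frac{\varepsilon e_{j'}}{N}\ge\frac{\varepsilon e_{j+1}}{N}>\frac{\varepsilon^2q_j}{N}.$$
The indices in our sum therefore split into at most $1+\log_2(N/\varepsilon^2)=O(M)$ consecutive groups, such that $q_j\ge q_i/2$ throughout a group with first index $i$.

*Step 3: if $C$ is an $i$-cluster, then $\sum_{j\ge i}b_j\le2q_i$.* For different $j\ge i$, the events defining $b_j$ refer to different episodes, because $j$ is the largest mark index in the episode concerned. Each of these episodes starts in $C$ and contains an $i$-mark. So the sum is at most the expected number of episodes in one cycle with these two properties.

A first such episode exists with probability at most $q_i$. After one has ended, another requires the walk to reach $C$ and then receive an $i$-mark before reaching $z_C$. This has conditional probability at most $N\varepsilon\le1/2$. The expected number is therefore at most $2q_i$.

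By Step 3, each group from Step 2 contributes at most 4 to the sum. ∎

## Appendix C

**Proof of Lemma 4.** We bound each event under $P_0^z$ and then apply Lemma 2(ii).

Let $F$ be the event that the walk has not reached $z_C$ before query $\tau$ is made. For each possible cluster $C$, apply the bound $\delta_j\le N\varepsilon$ at the first entrance to $C$. This gives $P_0^z[F]\le N^2\varepsilon$. Outside $F$, the first mark falls in a cycle of $C$.

*Jump.* The event $\ell(x_\tau)\ge k(z)+r$ has probability at most $\psi_j$. Applying the Markov property at $z_C$ and summing over $C$, the event $\{\ell(x_\tau)\ge k_C+r\}\setminus F$ also has probability at most $\psi_j$. Thus $P_0^z[\mathrm{Jump}]\le2\psi_j+N^2\varepsilon$. Apply Lemma 2(ii) with $B=0$.

*Cheap.* Fix an open cluster $C$. Its successive cycles are independent and identically distributed, and an infinite cycle almost surely contains a mark. So, given that $z_C$ is reached before any mark, the first marked cycle satisfies the event defining $b_j(C)$ with probability $b_j(C)/q_j(C)$.

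That event occurs whenever Cheap holds with this $C$, $F$ fails, and there is no $(j+1)$-mark up to $\tau_{\Delta/4}$. By Lemma 2(i),
$$P_0^z[\mathrm{Cheap},\ k_C\in K]\le N^2\varepsilon+2\beta_j(K).$$
Apply Lemma 2(ii) with $B=\Delta/4$.

*Escape.* Fix a closed cluster $C$. Consider its cycles that begin at time zero or immediately after a query $t\le\tau_M$, and let $n$ be their expected number. Whether a cycle qualifies is known when it begins. Hence the expected number of marked qualifying cycles is $q_j(C)n$.

All qualifying cycles except the last are completed by $\tau_M$. The expected number of $j$-marks up to $\tau_M$ is at most $1+256M$. It follows that $q_j(C)n\le2+256M$.

The expected number of qualifying cycles that reach a checkpoint outside $C$ before any $(j+1)$-mark is therefore
$$e_{j+1}(C)\,n\le\varepsilon(2+256M).$$
Such a cycle exists whenever Escape holds with this $C$, $F$ fails, and there is no $(j+1)$-mark up to $\tau_M$. By Lemma 2(i),
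$$P_0^z[\mathrm{Escape}]\le N^2\varepsilon+2N\varepsilon(2+256M).$$
Apply Lemma 2(ii) with $B=M$, and use $\varepsilon=e^{-2M}$ and $\log N=o(M)$. ∎

## Appendix D

**Proof of Theorem 1.** We have $N/J=O(Le^{-\Delta}\log u)$. By Lemma 3 and Markov's inequality, all but a fraction $u^{-1/4}$ of the indices $j\le J$ satisfy
$$\mathbb E_\theta\bar\beta_j=O\big(Le^{-\Delta}Mu^{1/4}\log u\big). \tag{2}$$
Fix such a $j$, and call $j$-marks simply marks. From now on, probabilities include a uniform $\theta$. Suppose, for a contradiction, that $a_j\mathbb E_\theta R(T)\le10^{-6}L\Delta$.

*Step 1: the total cost is small.* Let $\Lambda$ be the total cost up to time $\min\{\rho_L,T\}$. This period contains at most one mark of level $L$, so its queries of level $L$ have expected cost at most $1/256$. By (1),
$$\mathbb E\Lambda\le96\cdot10^{-6}L\Delta+1. \tag{3}$$
If $\rho_L>T$, then $\Lambda\ge a_j^216^{-L}T\ge T^{1/4}$. Also, the expected number of marks in the period is $256\,\mathbb E\Lambda=o(L^2)$. So with probability $1-o(1)$, we have $\rho_L\le T$ and at most $L^2$ marks occur up to $\rho_L$.

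*Step 2: there are no jumps or escapes.* Number the episodes containing a mark as $1,2,\ldots$. Let $\ell_i$ be the level of the $i$th one, let $C_i$ be its cluster, and put $\ell_0=0$.

When a marked episode ends, the walk is at a checkpoint. So Lemma 4 applies conditionally to each marked episode in turn. By Lemma 1(i) and Jensen's inequality, the probability of a Jump or an Escape for some $i\le L^2$ is at most
$$L^2\big((4N2^{-r}+2N^2\varepsilon)^{1/2}+e^{-M/3}\big)=o(1).$$
In the absence of jumps, the relation between query levels and episode levels in Section 3.1 gives
$$\ell_i\le\ell_{i-1}+2r,\qquad k_{C_i}\le\ell_i\le k_{C_i}+2r. \tag{4}$$

*Step 3: cheap episodes are sparse.* Let $K_k=[k-3r^2,k+1]$. Call level $k$ *good* if $\beta_j(K_k)\le e^{-\Delta/2}$. This property depends only on $\theta$. By (2) and $\Delta\ge21\log u$, the expected number of levels that are not good is at most
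$$e^{\Delta/2}(3r^2+2)\,\mathbb E_\theta\bar\beta_j=O(Le^{-\Delta/2}u^{41/4}\log u)=o(L).$$

For a good $k$, Lemma 4 shows that each marked episode is Cheap with $k_{C_i}\in K_k$ with conditional probability at most $\sqrt6e^{-\Delta/8}\le1/16$. The probability that this happens for at least half of $r$ given consecutive indices is at most $2^r16^{-r/2}=2^{-r}$. Since $L^32^{-r}=o(1)$, we may exclude this for all good $k$ and all such runs among the first $L^2$ indices.

*Step 4: many levels are expensive.* By Lemma 1(ii) and Markov's inequality, with probability at least $1/6$ at least $L/4$ levels are not skipped. Hence there is an event of probability at least $1/7$ on which the conclusions of Steps 1–3 hold and at least $L/5$ levels $k\in[3r^2,L-3r]$ are good and not skipped. We work on this event.

For such a $k$, let $i(k)$ be the index of the marked episode containing $\rho_k$. Since $\ell_{i(k)}\ge k$, (4) gives $i(k)>r$. Put
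$$A_k=\{i(k)-r,\ldots,i(k)-1\}.$$
The episodes in $A_k$ end before $\rho_k$, and their marks have levels less than $k$. By (4), they satisfy $k-2r^2\le\ell_i\le k+1$ and $k_{C_i}\in K_k$. There are two cases.

(a) All $C_i$ with $i\in A_k$ are open. By Step 3, at least $r/2$ of these episodes are not Cheap. Each of them costs more than $\Delta/4$.

(b) Some $C_i$ with $i\in A_k$ is closed. Let $\tau$ be the first mark in that episode. Its level is at least $k-3r^2$, so $\rho_{k-3r^2}\le\tau<\rho_{k+3r}$. As there is no Escape, every query in $[\tau,\tau_M+1]$ belongs to an episode starting in $C_i$. The mark $\rho_{k+3r}$ is not among these queries, since (4) would then give $k+3r\le k_{C_i}+2r\le k+1+2r$. Hence the time interval $(\rho_{k-3r^2},\rho_{k+3r}]$ costs more than $M$.

*Step 5: summing the costs.* One of the two cases holds for at least $L/10$ levels.

If it is case (a), list these levels in increasing order and keep every $3r$th one, beginning with the first. An episode contains $\rho_k$ for at most three unskipped levels $k$, so the retained sets $A_k$ are disjoint. Thus
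$$\Lambda\ge\frac{L}{30r}\cdot\frac r2\cdot\frac\Delta4=\frac{L\Delta}{240}.$$

If it is case (b), keep every $4r^2$th level. The retained time intervals are disjoint, so $\Lambda\ge LM/(40r^2)\ge L\Delta/40$.

Therefore $\mathbb E\Lambda\ge L\Delta/1680$, which contradicts (3) for large $T$. Some $\theta$ thus has $R(T)>10^{-6}L\Delta/a_j$. Since $L=\Theta(\log T)$ and $\alpha=3a_j/2$, the theorem follows. ∎

## Appendix E

**Proof of Lemma 5.** A majority vote at age $n=2^b$ errs with probability at most $4^bp^{b+1}=pn^{-12}$. If a test never stops, continue the walk fictitiously with the correct output. This can only add stays.

Let $\eta$ be an integer variable with $\mathbb P[\eta\ge n]=3pn^{-12}$ for $n\ge1$ and $\mathbb P[\eta=-1]=1-3p$. It has mean less than $-1/2$ and a finite eighth moment. For independent copies, Markov's inequality applied to the eighth power of the centered sum gives
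$$\mathbb P[\eta_1+\cdots+\eta_n\ge0]=O(n^{-4}). \tag{5}$$

*Excursions off the path.* Suppose the walk enters the wrong child of $v_k$. By symmetry, take it to be the right child, so that $+$ is the correct output throughout it. A node in its subtree is reached from $v_k$ by a word of right and left moves of the form
$$\mathsf R\mathsf L^{n_1-1}\cdots\mathsf R\mathsf L^{n_q-1}.$$
Its left endpoint has age $n_q$. Define
$$V=\sum_{i=1}^q\big(2^{\lceil\log_2n_i\rceil}-n_i+1\big),$$
and set $V=0$ once the walk leaves the subtree. Initially $V=1$. A testing stay, together with any retreat it starts, changes $V$ as follows.

- If the midpoint test and any majority vote are correct, $V$ falls by one.
- If the midpoint test is wrong, $V$ rises by at most one, whether or not a retreat follows.
- If only the vote is wrong, at age $n$, then $V$ rises by $n-1$.

The increments are thus conditionally stochastically dominated by $\eta$. The number $X$ of testing stays in the excursion satisfies $\mathbb EX\le2$, and $\mathbb P[X>n]=O(n^{-4})$ by (5). A node of type $(k,e)$ cannot be visited before the $e$th stay. So one excursion makes $O(e^{-3})$ expected stays of that type.

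*Visits to the path.* After a testing stay at $v_k$, the next testing stay on the path is at $v_{k+1}$ with probability at least $1-2p$. It is $n\ge1$ or more edges above $v_k$ only if a vote at age at least $n$ errs, either in this stay or in the excursion that follows. This has probability at most $(1+\mathbb EX)pn^{-12}\le3pn^{-12}$.

The loss of depth is therefore also dominated by $\eta$. Since (5) is summable, each $v_k$ has $O(1)$ expected testing stays. Each of them starts at most one excursion, which proves the lemma. ∎

## Appendix F

**Proof of Theorem 2.** Queries made in the subtree of $v_D$ lie within $1/T$ of $x^*$ and contribute at most $g_{\max}$ in total. Call a test *counted* if it starts by time $T$ at a node outside this subtree. Each upward move reverses an earlier downward move. So the ignored queries outside the subtree are no more numerous than the counted tests.

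For a test at a point $x$ from depth $l$, put
$$d=|x-x^*|,\qquad\bar d=\max\{d,2^{-D}\},\qquad\nu=|\log_2(2^l\bar d)|.$$

*Step 1: counting tests.* We claim that
$$\mathbb E\sum_{\text{counted tests}}(1+\nu^{3/4})=O(D). \tag{6}$$
The point of a counted test is, for some $k<D$, either interior to the wrong child of $v_k$ or equal to the midpoint $c_k$ of $v_k$.

A stay of type $(k,e)$ makes $O(\log(2+e))$ tests of the first kind. Each has $2^{-k-e-1}\le\bar d\le2^{-k}$, so $\nu\le e$. By Lemma 5, these tests contribute $O(1)$ for each $k$.

For the point $c_k$, let $\nu_k=\log_2(2^{-k}/\bar d)\in[1,D-k]$. This point is tested at $v_k$, with $\nu=\nu_k$. For each $b$, it is also tested at most $2b+1$ times per stay at two nodes of depth $k+2^b$, with $\nu=|2^b-\nu_k|$.

By Lemma 5, the tests at $v_k$ and those with $2^b\le2\nu_k$ contribute $O(\nu_k^{3/4}\log^2(2+\nu_k))=O(\nu_k)$. Now let $2^b>2\nu_k$, and let the node have type $(k',e)$ with $k'<D$. Since $c_k\in v_{k'}$, we have $k'\le k+\nu_k$, and so $e\ge2^{b-1}$. These tests contribute $O(1)$ in total.

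Finally, $c_k$ is an endpoint of $v_{k'}$ whenever $k<k'<k+\nu_k$. A node has two endpoints, so $\sum_{k<D}(\nu_k-1)\le2D$. This proves (6).

*Step 2: the length of one test.* Let $i$ be the stopping index of a test. For a test cut off at time $T$, take the least $i$ such that $4^i$ is at least its sample count, and apply the hint update fictitiously. In both cases $i\le D$ and $y=y_i\le H$. An increase never takes the hint above $y$, so the cap at $H$ is inactive.

A test with $i=0$ or $d=0$ has regret at most $g_{\max}$. For any other test, put
$$\gamma=|g(x)|,\qquad\Gamma=\gamma^24^i,\qquad\kappa=\alpha d2^i,\qquad W=\log(2\omega).$$
Strong convexity gives $\gamma\ge\alpha d/2$, so $\kappa\le2\sqrt\Gamma$. The regret of the test is at most
$$\gamma d4^i=\kappa\sqrt\Gamma/\alpha\le2\Gamma/\alpha. \tag{7}$$

The test did not stop at index $i-1$. So either the noise average at that index exceeded $\gamma/2$ in absolute value, or $\Gamma\le32\log(1/p_{i-1})$. Assign each test an infinite noise sequence with averages $\bar\xi_n$, and let
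$$Z=\gamma^2\sum_{n\ge1}4^n\,\mathbf 1\{|\bar\xi_{4^{n-1}}|>\gamma/2\}.$$
The sub-Gaussian tail bound shows that $Z$ has expectation $O(1)$, conditionally on the history before the test. We obtain
$$\Gamma=O\big(W+Z+\log(1+|y-h|)\big). \tag{8}$$

*Step 3: tests that raise the hint.* Put $h^*=\omega^{-1}\log_2(1/\alpha)\ge0$ and $\Phi=(h-h^*)_+^{3/2}$. Initially $\Phi=0$.

Suppose $y>h$, and let $\chi$ be the increase of the hint. By (7) and (8), the regret of the test is $O(W+Z+\chi)/\alpha$.

We next bound the increase of $\Phi$. Let $Y=(y-h^*)_+$. If $\Phi$ increases, then $h+\chi>h^*$, and so $y-h\le Y+\chi$. This gives $\chi\le1+\log_2(1+Y+\chi)$, and hence $\chi=O(\log(2+Y))$. The increase of $\Phi$ is at most $\frac32\chi\sqrt Y=O(1+Y^{3/4})$.

If $d<2^{-D}$, then $Y\le(D-l)_+\le\nu$. Otherwise, use the identity
$$\log_2\kappa=(i-l)-\omega h^*+\log_2(2^ld). \tag{9}$$
It gives $Y\le\nu+(\log_2(2\sqrt\Gamma))_+$. By (8), $\Gamma=O(W+Z+\log(2+Y))$, so $Y=O(\nu+W+Z)$. In both cases, $\Phi$ increases by $O(W+Z+\nu^{3/4})$.

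*Step 4: the other tests.* Suppose $y\le h$. Then $\Phi$ does not increase, and its decrease is at least $\sqrt{(h-h^*)_+}-1$. By (9),
$$h-y\le(h-h^*)_++1+\nu+(\log_2(1/\kappa))_+ .$$
Substitute this in (8). If $\kappa\ge1$, use the last bound in (7). If $\kappa<1$, use the middle expression in (7), noting that $\kappa\sqrt{\log(1+\log_2(1/\kappa))}$ is bounded. Since $\log(1+x)\le\sqrt x$, the regret of the test is at most
$$\alpha^{-1}\,O\big(W+Z+\nu^{3/4}+\text{decrease of }\Phi\big).$$

*Step 5: summing.* Tests in the subtree of $v_D$ have $y\le0$, so they never raise $h$ or $\Phi$. The total decrease of $\Phi$ is at most its total increase, which Step 3 bounds.

The total increase of $h$ is at most $H$ plus its total decrease. A counted test lowers $h$ by at most one, and a whole visit to the subtree of $v_D$ lowers it by at most $H\le D$. By Lemma 5, there are $O(1)$ such visits in expectation. Together with (6), this gives $\mathbb E\sum\chi=O(D)$.

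Summing Steps 3 and 4 over the counted tests and using (6),
$$R(T)=O(DW/\alpha+g_{\max}D).$$
Finally, $W=O(\log(2+\log T/S))$. ∎
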